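\documentclass[12pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\def\d{\mathrm{d}}
\def\A{\mathrm{A}}\def\I{\mathrm{I}}\def\C{\mathrm{C}}\def\D{\mathrm{D}}
\def\L{\mathrm{L}}\def\W{\mathrm{W}}\def\P{\mathrm{P}}
\def\H{\mathbb{H}}\def\V{\mathbb{V}}\def\R{\mathbb{R}}\def\T{\mathbb{T}}
\def\K{\mathcal{K}}\def\G{\mathcal{G}}\def\N{\mathcal{N}}
\def\y{\boldsymbol{y}}\def\z{\boldsymbol{z}}\def\u{\boldsymbol{u}}
\def\v{\boldsymbol{v}}\def\w{\boldsymbol{w}}\def\f{\boldsymbol{f}}
\def\g{\boldsymbol{g}}\def\h{\boldsymbol{h}}\def\cc{\boldsymbol{c}}
\def\bU{\boldsymbol{U}}\def\bV{\boldsymbol{V}}\def\bZ{\boldsymbol{Z}}\def\bY{\boldsymbol{Y}}

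\begin{document}

\title[CBF equations under a speed limit]{2D and 3D convective Brinkman-Forchheimer equations under a speed limit: optimality of the $\mathbb{H}^2$-regularity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the convective Brinkman-Forchheimer (CBF) equations
\begin{equation*}
\frac{\partial\y}{\partial t}-\mu\Delta\y+(\y\cdot\nabla)\y+\alpha\y+\beta|\y|^{r-1}\y+\nabla q+N_{\K}(\y)\ni\f,\quad \nabla\cdot\y=0,
\end{equation*}
on the torus of dimension $d\in\{2,3\}$, where $N_\K$ is the normal cone to the set of flows obeying the speed limit $|\y|\leq1$. Here $\mu>0$, $\alpha,\beta\geq0$ and $r\geq1$, so the Navier-Stokes equations are included. The theory of $m$-accretive operators yields solutions in $\H^2$, and the analogy with the obstacle problem suggests bounded second derivatives when $\f$ is smooth. We show that, on the contrary, neither the integrability nor the order of differentiability in $\H^2$ can be raised. There is a $\C^\infty$ force with a steady solution which belongs to no $\W^{2,p}$ with $p>2$, to no $\H^s$ with $s>2$, and to no $\C^{1,\nu}$ with $\nu>\frac12$, near any point of a set whose measure can be taken arbitrarily close to one. Under a suitable time-dependent $\C^\infty$ force, the flow starting from rest develops a pressure jump, and it lies in no space $\L^1(0,T;\W^{2,p})$ with $p>2$. As an application, for unconstrained CBF flows with $\beta>0$, started from rest and smoothly forced, the $\H^2$-estimate is uniform as $r\to\infty$, whereas no $\W^{2,p}$-estimate with $p>2$ is.
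\end{abstract}

\keywords{Convective Brinkman-Forchheimer equations, variational inequality, pointwise velocity constraint, flow invariance, optimal regularity}
\subjclass[2020]{35Q35, 35B65, 35R35, 49J40, 76D03}
\maketitle

\section{Introduction}

\subsection{The model}
We work on the torus $\T^d=(\R/\mathbb{Z})^d$ with $d\in\{2,3\}$. Denote by $\K$ the closed convex set of square integrable, divergence free fields with $|\y|\leq1$ a.e., and by $N_\K$ its normal cone. The convective Brinkman-Forchheimer (CBF) equations under this \emph{speed limit} are
\begin{equation}\label{model}
\left\{
\begin{aligned}
\frac{\partial\y}{\partial t}-\mu\Delta\y+(\y\cdot\nabla)\y+\alpha\y+\beta|\y|^{r-1}\y+\nabla q+N_\K(\y)&\ni\f&&\text{in }\T^d\times(0,T),\\
\nabla\cdot\y&=0&&\text{in }\T^d\times(0,T),\\
\y(0)&=\y_0&&\text{in }\T^d.
\end{aligned}\right.
\end{equation}
The unknowns are the velocity $\y$ and the pressure $q$. The viscosity $\mu>0$, the Darcy and Forchheimer coefficients $\alpha,\beta\geq0$, and the absorption exponent $r\geq1$ are arbitrary. The choice $\alpha=\beta=0$ gives the Navier-Stokes equations (NSE).

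System \eqref{model} belongs to the class of CBF equations with potential studied by Gautam, Kinra and Mohan \cite{GKM}, where it plays two roles. It is the closed loop system of the feedback which keeps the flow in $\K$. With $\beta=0$, it is also the limit of the unconstrained CBF equations as $r\to\infty$, because the absorption term turns into $N_\K$. The theory in \cite{GKM} gives a velocity in $\H^2$ and a feedback in $\L^2$. We ask the following question.
\begin{center}
\emph{If the force is smooth, are the flow and the feedback more regular than this?}
\end{center}

\subsection{Literature survey}
Feedback laws given by normal cones, including those for pointwise velocity constraints, were introduced for NSE by Barbu and Sritharan \cite{BS}. Lefter \cite{Le} treated NSE with general potentials, and \cite{GKM} obtained global strong solutions for CBF equations. These works reach the space $\H^2$. Existence results for Stokes and Navier-Stokes flows with velocity constraints in bounded domains are given in \cite{Fu,GKN}. We know of no result, positive or negative, on regularity beyond $\H^2$ for such flows.

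Related problems without incompressibility behave much better. For smooth data, the solution of the scalar obstacle problem lies in $\W^{2,p}$ for all $p<\infty$ (\cite{BrSt}), and its second derivatives are locally bounded (\cite{Fr,BK}). Continuous energy minimizing maps with values constrained to a smooth domain have a bounded reaction term as well; see \cite{FKS}, and \cite{Liu} for the role of the smoothness of the target. For gradient constraints, the Lagrange multiplier is in general constructed in $(\L^\infty)'$, and it is a function under further assumptions (\cite{RS,AS}).

The closest precedent for the phenomenon found here comes from dislocation theory. Mora, Rondi and Scardia \cite{MRS} proved that the equilibrium measure of the kernel $-\log|x|+x_1^2/|x|^2$ with quadratic confinement is carried by a segment. For weaker anisotropy it is uniform on an ellipse (\cite{CMM}). This kernel is a multiple of a diagonal entry of the planar Stokeslet. These results led us to look for multipliers concentrated on or near a hyperplane, although we do not use them in the proofs.

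\subsection{Difficulties, approaches and novelties}
We prove that the answer is negative in the Lebesgue and Sobolev scales above $\H^2$. Not even a logarithmic gain of integrability holds, and there is no partial regularity in $\W^{2,p}$ for $p>2$ (Theorems \ref{thmS} and \ref{thmE}).

The difficulty is that an irregular solution must have an exactly smooth force, while its contact set $\{|\y|=1\}$ is unknown and no comparison principle is available. We therefore never compute the solution, and compare it with an explicit field instead.

Let a drag of fixed strength act on a flat screen in $\{x_d=0\}$, which a field $\u$ crosses with unit speed at a small angle $\theta$ to the normal. The pressure absorbs the normal component of the drag. The tangential component produces a jump of size $\theta$ in $\partial_d\u$. This jump is almost orthogonal to $\u$, so $\partial_d|\u|^2$ jumps only by $\theta^2$. If the speed falls off quadratically away from the screen, then
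\begin{equation*}
|\u|^2\leq1+C\theta^2|x_d|-cx_d^2\leq1+C'\theta^4.
\end{equation*}
We construct such fields with forces that are smooth uniformly in $\theta$. They are not solutions, but they violate the constraint only by $O(\theta^4)$. Monotonicity, used as in Falk's error estimate \cite{Fa}, then places the true solution within $O(\theta^2)$ of $\u$ in $\H^1$. So its gradient changes by $\theta$ across a layer of thickness $\theta^2$, and a fixed amount of $\int|\nabla^2\y|^2$ concentrates in this layer as $\theta\to0$.

For the evolution problem we let $\theta$ depend on time. For the steady problem we superpose infinitely many localized layers, in the spirit of Schaeffer's examples \cite{Sc} of irregular contact sets for smooth obstacles.

\subsection{Outline of the paper}
Section \ref{sec2} fixes the notation and states the main results. Section \ref{sec3} contains the $\H^2$-theory and two comparison lemmas. The approximate solutions are built in Section \ref{sec4}, and the theorems are proved in Section \ref{sec5}. Section \ref{sec6} treats the limit $r\to\infty$ and some consequences for feedback control.

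\section{Functional Settings and Preliminaries}\label{sec2}

\subsection{Function spaces}
Let $\mathcal{V}$ be the space of smooth divergence free fields on $\T^d$, with no condition on the mean. Its closures in $\L^2$ and $\H^1$ are $\H$ and $\V$. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $\L^2$, and $\langle\cdot,\cdot\rangle$ for the duality between $\V'$ and $\V$. Points are written $x=(x',x_d)$, and $e_1,\dots,e_d$ is the canonical basis. A norm is set equal to $+\infty$ outside its space.

\subsection{Operators}
Let $\mathcal{P}$ be the Leray projection and $\A=-\Delta$ the Stokes operator, with $\D(\A)=\V\cap\H^2$. Elements of $\D(\A)$ are continuous. We put
\begin{equation*}
\N(\y)=-\mu\Delta\y+(\y\cdot\nabla)\y+\alpha\y+\beta|\y|^{r-1}\y,\qquad \G(\y)=\mathcal{P}\N(\y).
\end{equation*}
Then $\G$ maps $\V\cap\L^\infty$ into $\V'$ and $\D(\A)$ into $\H$. Let $\y\in\V\cap\K$, $\u\in\V\cap\L^\infty$ and $\w=\y-\u$. The convective terms contribute $-\int(\w\cdot\nabla)\w\cdot\y\,\d x$ to $\langle\G(\y)-\G(\u),\w\rangle$, and the absorption term is monotone. Since $|\y|\leq1$, we get
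\begin{equation}\label{mono}
\langle\G(\y)-\G(\u),\w\rangle\geq\frac\mu2\|\nabla\w\|^2+\Big(\alpha-\frac1{2\mu}\Big)\|\w\|^2.
\end{equation}
Let $\P$ be the spectral projection of $\A$ for the interval $[0,4/\mu^2]$. Its range is a finite-dimensional subspace of $\mathcal{V}$, and $\frac\mu4\|\nabla\w\|^2\geq\frac1\mu\|\w-\P\w\|^2$. Hence
\begin{equation}\label{smono}
\langle\G(\y)-\G(\u)+\mu^{-1}\mathrm{J}\w,\w\rangle\geq\frac\mu4\|\nabla\w\|^2+\frac1{2\mu}\|\w\|^2\quad\text{for }\mathrm{J}\in\{\I,\P\}.
\end{equation}

\subsection{The constrained problem}
For $\y\in\K=\{\v\in\H:|\v|\leq1\text{ a.e.}\}$, the normal cone is
\begin{equation*}
N_\K(\y)=\{\xi\in\H:(\xi,\v-\y)\leq0\text{ for all }\v\in\K\}.
\end{equation*}
A \emph{strong solution} of \eqref{model} is a function $\y\in\W^{1,\infty}(0,T;\H)\cap\L^\infty(0,T;\D(\A))$ with values in $\K$, such that $\y(0)=\y_0$ and
\begin{equation}\label{evol}
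\xi(t):=\f(t)-\frac{\d\y(t)}{\d t}-\G(\y(t))\in N_\K(\y(t))\quad\text{for a.e. }t\in(0,T).
\end{equation}
A \emph{steady solution} for $\f\in\H$ is a field $\y\in\D(\A)\cap\K$ with $\xi:=\f-\G(\y)\in N_\K(\y)$. In both cases $-\xi$ is the feedback.

\subsection{Main results}
We first record the positive result. In the range of parameters of \cite[Theorem 2.4]{GKM}, its first assertion is a special case of that theorem. The proof for all parameters is standard.

\begin{proposition}\label{wp}
For $\y_0\in\D(\A)\cap\K$ and $\f\in\W^{1,1}(0,T;\H)$, problem \eqref{model} has a unique strong solution. For a.e. $t$ there are a pressure $q\in\mathrm{BV}(\T^d)$ and a finite measure $\lambda\geq0$, carried by $\{|\y(t)|=1\}$, such that
\begin{equation}\label{mult}
\partial_t\y+\N(\y)+\nabla q+\lambda\y=\f\quad\text{in }\T^d.
\end{equation}
\end{proposition}

The next two theorems show that this regularity is optimal. They hold for $d\in\{2,3\}$ and all $\mu>0$, $\alpha,\beta\geq0$, $r\geq1$.

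\begin{theorem}\label{thmS}
Let $\varepsilon\in(0,1)$, and let $\Theta:[0,\infty)\to[0,\infty)$ be nondecreasing and unbounded. There exist a force $\f\in\mathcal{V}$, a steady solution $\y$ for $\f$, and a compact set $E\subset\T^d$ of measure greater than $1-\varepsilon$, such that for every open set $O$ which meets $E$:
\begin{enumerate}
\item[(i)] $\displaystyle\int_O|\nabla^2\y|^2\,\Theta(|\nabla^2\y|)\,\d x=\infty$;
\item[(ii)] $\y\notin\W^{2,p}(O)$ for all $p>2$, $\y\notin\H^s(O)$ for all $s>2$, and $\y\notin\C^{1,\nu}(O)$ for all $\nu\in(\frac12,1]$;
\item[(iii)] $\xi\notin\L^p(O)$ for all $p>2$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thmE}
Let $T>0$. There is a divergence free force $\f\in\C^\infty(\T^d\times[0,T])$ for which the strong solution with $\y_0=\boldsymbol{0}$ has the following properties.
\begin{enumerate}
\item[(i)] For $t\in(T/2,2T/3)$, the multiplier $\lambda$ in \eqref{mult} is unique. It is a nonzero surface measure on $\{x_d=0\}$, and the pressure jumps across this plane.
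\item[(ii)] For all $p>2$ and $\nu\in(\frac12,1]$,
\begin{equation*}
\int_0^T\|\y(t)\|_{\W^{2,p}}\,\d t=\int_0^T\|\y(t)\|_{\C^{1,\nu}}\,\d t=\infty.
\end{equation*}
\end{enumerate}
\end{theorem}

\begin{remark}
1.) If $2\alpha\mu>1$, then by \eqref{mono} the solution in Theorem \ref{thmS} is the only steady solution for its force, and it attracts all strong solutions exponentially in $\H$.

2.) Our forces are specially constructed, and we make no claim about generic ones. We also leave open whether steady solutions for smooth forces always belong to $\C^{1,1/2}$.
\end{remark}

\section{Abstract results}\label{sec3}

\begin{lemma}\label{res}
Let $\mathrm{J}\in\{\I,\P\}$. For each $\f\in\H$ there is a unique $\y\in\D(\A)\cap\K$ with $\G(\y)+\mu^{-1}\mathrm{J}\y+N_\K(\y)\ni\f$. Moreover, there is $C=C(\mu,\alpha,\beta)$ such that
\begin{equation}\label{H2}
\|\y\|_{\H^2}+\|\xi\|\leq C\big(1+\|\G(\y)+\xi\|\big)\quad\text{for all }\y\in\D(\A)\cap\K,\ \xi\in N_\K(\y).
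\end{equation}
\end{lemma}

\begin{proof}
The map $\G+\mu^{-1}\mathrm{J}$ is Lipschitz from $\V\cap\K$ to $\V'$, and it is strongly monotone by \eqref{smono}. The associated variational inequality on $\V\cap\K$ therefore has a unique solution $\y$ (\cite[Chapter III]{KS}). It reads
\begin{equation}\label{vi}
\mu(\nabla\y,\nabla(\v-\y))\geq(\h,\v-\y)\quad\text{for all }\v\in\V\cap\K,
\end{equation}
where $\h=\f-\mu^{-1}\mathrm{J}\y-(\G(\y)-\mu\A\y)$. We have $\h\in\H$, because $\|\G(\y)-\mu\A\y\|\leq\|\nabla\y\|+\alpha+\beta$.

We now use the argument of \cite{BrSt}. For $\tau>0$, the operator $(\I+\tau\A)^{-1}$ is a convolution with a probability density, so $\v=(\I+\tau\A)^{-1}\y\in\K$. Since $\v-\y=-\tau\A\v$ and $(\nabla\y,\nabla\A\v)\geq\|\A\v\|^2$, inequality \eqref{vi} gives $\mu\|\A\v\|\leq\|\h\|$. Letting $\tau\to0$, we find $\y\in\D(\A)$ and $\mu\|\A\y\|\leq\|\h\|$. As $\V\cap\K$ is dense in $\K$, the inclusion holds.

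Finally, any pair $(\y,\xi)$ as in \eqref{H2} satisfies \eqref{vi} with $\h=\mu\A\y+\xi$. Thus $\mu\|\A\y\|\leq\|\G(\y)+\xi\|+\|\nabla\y\|+\alpha+\beta$. Together with $\|\nabla\y\|^2\leq\|\A\y\|$, this proves \eqref{H2}.
\end{proof}

Testing the definition of $N_\K$ with $\boldsymbol0$ and with $\v/\|\v\|_{\L^\infty}$, we see that every $\xi\in N_\K(\y)$ satisfies
\begin{equation}\label{supp}
0\leq(\xi,\y)\leq\|\xi\|,\qquad(\xi,\v)\leq\|\v\|_{\L^\infty}(\xi,\y)\quad\text{for all }\v\in\H\cap\L^\infty.
\end{equation}

\begin{lemma}\label{cone}
Let $\y\in\D(\A)\cap\K$ and $\xi\in\H$. Then $\xi\in N_\K(\y)$ if and only if $\xi=\lambda\y+\nabla q$ for a distribution $q$ and a finite measure $\lambda\geq0$ carried by $\{|\y|=1\}$. In this case $q\in\mathrm{BV}(\T^d)$.
\end{lemma}

\begin{proof}
Let $\xi\in N_\K(\y)$. By \eqref{supp} and the Hahn-Banach theorem, there is a vector measure $\boldsymbol m$ of total mass at most $(\xi,\y)$ such that $(\xi,\v)=\int\v\cdot\d\boldsymbol m$ for all continuous $\v\in\H$. Taking $\v=\y$ shows that $\boldsymbol m=|\boldsymbol m|\y$, and that $|\y|=1$ holds $|\boldsymbol m|$-a.e. The measure $\xi-\boldsymbol m$ annihilates $\mathcal V$, so it is the gradient of a BV function.

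Conversely, let $\xi=\lambda\y+\nabla q$. Testing with mollifications of $\v\in\K$ and of $\y$ gives $(\xi,\v)\leq\lambda(\T^d)=(\xi,\y)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{wp}]
By \eqref{mono} and Lemma \ref{res}, the operator $\G+N_\K+\frac1{2\mu}\I$ with domain $\D(\A)\cap\K$ is $m$-accretive in $\H$. For operators which are $m$-accretive up to a multiple of the identity, initial data in the domain and forces in $\W^{1,1}(0,T;\H)$ give a unique Lipschitz solution (\cite[Chapter 4]{Ba}). Estimate \eqref{H2} shows that it lies in $\L^\infty(0,T;\D(\A))$. Lemma \ref{cone} gives \eqref{mult}, since $\N(\y)-\G(\y)$ is the gradient of an $\H^1$ function.
\end{proof}

The next lemma replaces the monotonicity of $N_\K$ when one of the two fields slightly exceeds the speed limit.

\begin{lemma}\label{defect}
Let $\y\in\D(\A)\cap\K$ and $\xi\in N_\K(\y)$. Let $\u\in\V$ be continuous, and let $\Lambda\geq0$ be a finite measure carried by $\{|\u|=1\}$. Then
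\begin{equation*}
-(\xi,\y-\u)+\int\u\cdot(\y-\u)\,\d\Lambda\leq\|\xi\|\,(\|\u\|_{\L^\infty}-1)_+.
\end{equation*}
\end{lemma}

\begin{proof}
The integrand equals $\u\cdot\y-1\leq0$ on $\{|\u|=1\}$. By \eqref{supp}, the first term is at most $(\|\u\|_{\L^\infty}-1)(\xi,\y)$.
\end{proof}

We write $[\![\cdot]\!]$ for the trace on $\{x_d=0\}$ from above minus the trace from below.

\begin{lemma}\label{kink}
Let $\Sigma\subset\R^{d-1}$ be a ball of radius at most $\frac14$, and let $c_0,C_0>0$. There are $L,\gamma,\theta_0>0$ with the following property. Let $0<\theta\leq\theta_0$ and $\y\in\H^2$. Let $\u$ be Lipschitz, and $\C^2$ up to the boundary on each side of $\{x_d=0\}$, with second derivatives bounded by $C_0$. Assume that
\begin{equation*}
[\![\partial_du_1]\!]\geq c_0\theta\ \text{ on }\Sigma,\qquad\|\nabla(\y-\u)\|\leq C_0\theta^2.
\end{equation*}
Put $\ell=L\theta^2$ and $S=\Sigma\times(-\ell,\ell)$. Then, for all $p\geq1$, $\nu\in(0,1]$ and nondecreasing $\Theta\geq0$,
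\begin{equation}\label{layer}
\begin{gathered}
\|\nabla^2\y\|_{\L^p(S)}\geq\frac\gamma2\,\ell^{\frac1p-\frac12},\qquad[\nabla\y]_{\C^{0,\nu}(S)}\geq\gamma\,\ell^{\frac12-\nu},\\
\int_S|\nabla^2\y|^2\,\Theta(|\nabla^2\y|)\,\d x\geq\frac{\gamma^2}8\,\Theta\Big(\frac\gamma{4\sqrt\ell}\Big).
\end{gathered}
\end{equation}
\end{lemma}

\begin{proof}
For $x\in S^-=\Sigma\times(-\ell,0)$ we have $\partial_du_1(x+\ell e_d)-\partial_du_1(x)\geq c_0\theta-C_0\ell$. By the Cauchy-Schwarz inequality,
\begin{align*}
X:=\int_{S^-}|\partial_dy_1(x+\ell e_d)-\partial_dy_1(x)|\,\d x
&\geq|\Sigma|\ell(c_0\theta-C_0\ell)-(2|\Sigma|\ell)^{1/2}C_0\theta^2\\
&=|\Sigma|\ell\theta\bigg(c_0-C_0L\theta-C_0\sqrt{\frac2{L|\Sigma|}}\bigg).
\end{align*}
Choose $L$ large and then $\theta_0$ small, so that the last bracket is at least $c_0/2$ and $\ell\leq\frac14$. Then $X\geq\gamma\ell^{3/2}$ with $\gamma=c_0|\Sigma|/(2\sqrt L)$. As $|S^-|\leq\ell$, this gives the H\"older bound.

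We also have $X\leq\ell\int_S|\partial_d^2y_1|\,\d x$, so that $\int_S|\nabla^2\y|\,\d x\geq\gamma\sqrt\ell$. H\"older's inequality and $|S|\leq2\ell$ give the $\L^p$ bound. Finally, let $S'$ be the part of $S$ where $|\nabla^2\y|\geq\gamma/(4\sqrt\ell)$. Then $\int_{S'}|\nabla^2\y|\,\d x\geq\gamma\sqrt\ell/2$, and hence $\int_{S'}|\nabla^2\y|^2\,\d x\geq\gamma^2/8$. This gives the last bound.
\end{proof}

\section{Construction of approximate solutions}\label{sec4}

Fix $R\in(0,\frac1{10}]$, and regard
\begin{equation*}
Q''=(-2R,2R)^d,\qquad Q'=(-3R,3R)^d,\qquad Q=(-4R,4R)^d
\end{equation*}
as subsets of $\T^d$. Let $\omega:\R\to[0,1]$ be smooth, even, nonincreasing on $[0,\infty)$, equal to $1$ on $[-\frac12,\frac12]$, and supported in $(-1,1)$. Put $\phi(x')=\omega(2|x'|/R)$ and $\Sigma=\{|x'|<R/4\}$, so that $\phi=1$ on $\Sigma$. Let $\mathsf{S}$ be the surface measure of $\{x_d=0\}$.

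In the next proposition, $\iota=1$ corresponds to the evolution problem. When $\iota=0$, the variable $t$ is only a parameter.

\begin{proposition}\label{approx}
Let $T>0$, $\iota\in\{0,1\}$ and $\eta,\vartheta\in\C^\infty([0,T];[0,1])$. There are positive constants $\delta_0$, $C$ and $C_k$, $k\geq1$, such that the following holds for $0<\delta\leq\delta_0$. Put
\begin{equation*}
\cc=(1-\delta)e_d,\qquad\theta(t)=\delta^2\vartheta(t),\qquad\Lambda(t)=\delta^2\eta(t)\phi\,\mathsf{S}.
\end{equation*}
Then there exist fields $\u,\g$ and a function $\varpi$ on $\T^d\times[0,T]$ with these properties.
\begin{enumerate}
\item[(i)] The field $\u$ is Lipschitz and divergence free, with $|\u-e_d|\leq\frac12$. Both $\u$ and $\varpi$ are smooth in $(x,t)$ up to the boundary on each side of $\{x_d=0\}$. Moreover, $\u-\cc$ and $\varpi$ are supported in $Q'\times[0,T]$.
\item[(ii)] The field $\g$ is smooth, $\|\g-\N(\cc)\|_{\C^k}\leq C_k\delta$ for all $k$, and for each $t$, in the sense of distributions,
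\begin{equation}\label{ueq}
\iota\,\partial_t\u+\N(\u)+\nabla\varpi+\Lambda\u=\g.
\end{equation}
\item[(iii)] We have $|\u|=1$ on the support of $\Lambda$, $|\u|\leq1-\frac\delta2$ outside $Q''$, and
\begin{equation}\label{ridge}
|\u|^2\leq1+C\theta^2|x_d|-\frac\delta2x_d^2\leq1+\frac{C^2}{2\delta}\theta^4\quad\text{in }Q''.
\end{equation}
\item[(iv)] On $\Sigma$ we have $[\![\partial_du_1]\!]\geq\mu^{-1}\delta^2\eta\theta$ and $[\![\varpi]\!]=-\delta^2\eta u_d$.
\item[(v)] On any time interval of positive length where $\eta=\vartheta=0$, the field $\u$ is smooth and independent of $t$, and $\varpi=0$.
\end{enumerate}
\end{proposition}

\begin{proof}
We write $\nabla^\perp\psi=\partial_d\psi\,e_1-\partial_1\psi\,e_d$, which is always divergence free. Constants do not depend on $\delta$ or $t$, and $\delta_0$ will be decreased finitely many times.

\vskip2mm\noindent
\textbf{Step I:} \textsl{A smooth flow which reaches the speed limit on a screen.} Set
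\begin{gather*}
a(x')=x_1\,\omega(|x'|/R),\qquad b(x_d)=(1-x_d^2)\,\omega(x_d/R),\\
\bZ=-\nabla^\perp(ab)=-ab'e_1+b\,\partial_1a\,e_d.
\end{gather*}
The field $\bZ$ is supported in $Q''$. We have $\partial_1a\leq1$, with equality on the support of $\phi$, and $0\leq b\leq1$. Hence $1-Z_d\geq1-b\geq x_d^2$ in $Q$. Taylor's formula for the nonnegative function $1-b$ gives $(b')^2\leq2\|b''\|_{\L^\infty}(1-b)$. Therefore $|\bZ-e_d|^2\leq C(1-Z_d)$. For small $\delta$, the field $\bU^0=\cc+\delta\bZ$ thus satisfies
\begin{equation}\label{U0}
|\bU^0|^2=1-2\delta(1-Z_d)+\delta^2|\bZ-e_d|^2\leq1-\delta x_d^2\quad\text{in }Q.
\end{equation}
Put $m(x')=1-\delta(1-\partial_1a)$, which lies in $[\frac12,1]$ for small $\delta$. Since $b(0)=1$, $b'(0)=0$ and $b''(0)=-2$,
\begin{equation}\label{jet0}
\bU^0=m\,e_d,\qquad\partial_d\bU^0=2\delta a\,e_1\qquad\text{on }\{x_d=0\}.
\end{equation}

\vskip2mm\noindent
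\textbf{Step II:} \textsl{Tilting the velocity.} In $Q$ define
\begin{equation*}
\sigma=\theta\exp\Big(\int_0^{x_1}\frac{2\delta a}m\Big),\qquad\psi=\sigma x_d+\int_0^{x_1}\big(m-\sqrt{m^2-\sigma^2}\big),
\end{equation*}
where the integrals are taken in the first variable. Since $a$ has the sign of $x_1$, we have $\theta\leq\sigma\leq C\theta$. Choose $\chi\in\C_c^\infty(Q')$ with $\chi=1$ on $Q''$, and put
\begin{equation*}
\bU=\bU^0+\nabla^\perp(\chi\psi).
\end{equation*}
This field is smooth in $(x,t,\delta)$ for $\delta\in[0,\delta_0]$, and it equals $e_d$ at $\delta=0$. It has no zeros if $\delta_0$ is small, and $\|\bU(t)-\bU^0\|_{\C^2}\leq C\theta\leq C\delta^2$. On $Q''\cap\{x_d=0\}$ we get from \eqref{jet0}
\begin{equation*}
\bU=\sigma e_1+\sqrt{m^2-\sigma^2}\,e_d,\qquad\partial_d\bU=2\delta a\,e_1-\frac{2\delta a\sigma}m\,e_d.
\end{equation*}
On this set, therefore,
\begin{equation}\label{jet1}
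|\bU|=m,\qquad|\bU\cdot\partial_d\bU|=2\delta|a|\sigma\Big(1-\sqrt{1-\sigma^2/m^2}\Big)\leq C\theta^3.
\end{equation}

\vskip2mm\noindent
\textbf{Step III:} \textsl{Adding the surface drag.} Write $\mathcal{E}(\v)=\iota\,\partial_t\v+\N(\v)$. We introduce a further parameter $\kappa\in[0,1]$ and set
\begin{equation*}
\h=(\h',h_d)=\kappa\,\eta(t)\,\phi(x')\,\bU(x',0,t).
\end{equation*}
On $\{x_d\geq0\}$ we look for a function $\Pi$ and a divergence free field $\bV=(\partial_d\Psi,-\nabla'\cdot\Psi)$, with $\Psi$ taking values in $\R^{d-1}$, such that
\begin{equation*}
\mathcal{R}:=\mathcal{E}(\bU+\bV)-\mathcal{E}(\bU)+\nabla\Pi
\end{equation*}
vanishes to infinite order on $\{x_d=0\}$. Let $\Psi_k$ and $\Pi_k$ be the values of $\partial_d^k\Psi$ and $\partial_d^k\Pi$ at $x_d=0$. We prescribe $\Psi_0=\Psi_1=0$, $\Psi_2=\h'/\mu$ and $\Pi_0=-h_d$. Then
\begin{equation}\label{jetV}
\bV=\boldsymbol0,\qquad\mu\,\partial_d\bV=(\h',0)=\kappa\eta\phi\sigma e_1,\qquad\Pi=-h_d\qquad\text{on }\{x_d=0\}.
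\end{equation}

On this plane $\partial_d^k\bV=(\Psi_{k+1},-\nabla'\cdot\Psi_k)$. Also $\bU+\bV=\bU\neq\boldsymbol0$ there, so the chain rule applies to the absorption term. For $k\geq0$ we obtain
\begin{equation*}
\partial_d^k\mathcal{R}\big|_{x_d=0}=(-\mu\Psi_{k+3},\,\Pi_{k+1})+F_k.
\end{equation*}
Here $F_k$ is a polynomial in $\Psi_2,\dots,\Psi_{k+2}$, $\Pi_k$ and their derivatives in $(x',t)$. It has smooth coefficients and no constant term. Equating the right-hand sides to zero determines all $\Psi_k$ and $\Pi_k$ recursively, as smooth functions of $(x',t,\delta,\kappa)$. By induction, they vanish for $x'\notin\operatorname{supp}\phi$, for $\kappa=0$, and on time intervals where $\eta=0$.

By Borel's construction (\cite[Theorem 1.2.6]{Ho}), if $R_k\in(0,R]$ tend to zero fast enough, the series
\begin{equation*}
(\Psi,\Pi)=\sum_{k\geq0}(\Psi_k,\Pi_k)\,\frac{x_d^k}{k!}\,\omega(x_d/R_k)
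\end{equation*}
converges with all its derivatives in $(x,t,\delta,\kappa)$ and has the prescribed Taylor coefficients. The resulting $\bV$ and $\Pi$ are supported in $Q''$ and vanish at $\kappa=0$. Thus $\|\bV(t)\|_{\C^2}\leq C\kappa$. We now take $\kappa=\delta^2$ and define
\begin{equation*}
\u=\bU+\mathbf{1}_{\{x_d>0\}}\bV,\qquad\varpi=\mathbf{1}_{\{x_d>0\}}\Pi,\qquad\g=\mathcal{E}(\bU)+\mathbf{1}_{\{x_d>0\}}\mathcal{R}.
\end{equation*}
Properties (i), (iv) and (v) follow from the construction, \eqref{jetV} and $\sigma\geq\theta$.

Since $\u$ has no zeros and $\mathcal{R}$ is flat on the plane, $\g$ is smooth in $(x,t,\delta)$. The difference $\g-\N(\cc)$ vanishes at $\delta=0$, which gives the bounds in (ii). The field $\u$ is continuous across the plane, so in the sense of distributions
\begin{equation*}
\mathcal{E}(\u)+\nabla\varpi=\g+(-\mu\,\partial_d\bV+\Pi e_d)\,\mathsf{S}=\g-\h\,\mathsf{S}=\g-\Lambda\u.
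\end{equation*}
This is \eqref{ueq}.

\vskip2mm\noindent
\textbf{Step IV:} \textsl{Estimate of the speed.} On the support of $\Lambda$ we have $|\u|=m=1$. Outside $Q''$ we have $|\u|\leq1-\delta+C\delta^2\leq1-\frac\delta2$.

In $Q''$ consider $D=|\u|^2-|\bU^0|^2$. By \eqref{jet0}--\eqref{jetV}, on $\{x_d=0\}$ we have $D=0$, the derivative $\partial_dD$ from below is $O(\theta^3)$, and
\begin{equation*}
[\![\partial_dD]\!]=2\,\bU\cdot\partial_d\bV=2\mu^{-1}\delta^2\eta\phi\sigma^2=O(\theta^2).
\end{equation*}
On each side of the plane, $\u-\bU^0$ is $O(\delta^2)$ in $\C^2$, so $|\partial_d^2D|\leq C\delta^2$. Hence $D\leq C\theta^2|x_d|+C\delta^2x_d^2$. Adding \eqref{U0} gives the first inequality in \eqref{ridge} for small $\delta$. Maximizing in $x_d$ gives the second.
\end{proof}

\section{Proofs of Theorems \ref{thmS} and \ref{thmE}}\label{sec5}

We begin with the evolution problem, which needs no localization.

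\subsection{Proof of Theorem \ref{thmE}}\mbox{}

\vskip2mm\noindent
\textbf{Step I:} \textsl{Choice of the force.} Let $t_*=2T/3$. Choose $\eta$ equal to $0$ on $[0,T/3]$ and to $1$ on $[T/2,T]$. Put $\vartheta(t)=0$ for $t\leq t_*$ and $\vartheta(t)=e^{-1/(t-t_*)}$ for $t>t_*$. Apply Proposition \ref{approx} with $R=\frac1{10}$, $\iota=1$ and $\delta=\delta_0$. From now on constants may depend on $\delta$.

Let $\varsigma:[0,T]\to[0,1]$ be smooth, equal to $e^{-1/t}$ near $0$, positive for $t>0$, and equal to $1$ on $[T/4,T]$. Then $\varsigma^r$ is smooth. On $[0,T/3]$ we replace $\u$ by $\varsigma\u$, and $\g$ by $\varsigma'\u+\N(\varsigma\u)$. By Proposition \ref{approx}(i) and (v), the new $\g$ is smooth on $\T^d\times[0,T]$, and \eqref{ueq} still holds. Moreover, $\u(0)=\boldsymbol0$ and $\|\u(t)\|_{\L^\infty}\leq1+C\theta(t)^4$. We take $\f=\mathcal{P}\g$, and let $\y$ be the strong solution with $\y_0=\boldsymbol0$.

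\vskip2mm\noindent
\textbf{Step II:} \textsl{Comparison.} For a.e. $t$, the field $\w=\y-\u$ is continuous and belongs to $\V$. By mollification it is an admissible test function in \eqref{ueq}. Subtracting \eqref{ueq} from \eqref{evol} and using Lemma \ref{defect}, we get
\begin{equation*}
\frac12\frac{\d}{\d t}\|\w\|^2+\langle\G(\y)-\G(\u),\w\rangle=-(\xi,\w)+\int\u\cdot\w\,\d\Lambda\leq C\theta^4,
\end{equation*}
because $\xi\in\L^\infty(0,T;\H)$. Inequality \eqref{mono} and Gronwall's lemma yield
\begin{equation}\label{err}
\|\w(t)\|^2+\mu\int_0^t\|\nabla\w(\tau)\|^2\,\d\tau\leq C\int_0^t\theta(\tau)^4\,\d\tau\quad\text{for all }t\in[0,T].
\end{equation}

\vskip2mm\noindent
\textbf{Step III:} \textsl{Proof of (i).} By \eqref{err}, $\y=\u$ on $[0,t_*]$. Let $t\in(T/2,t_*)$. The difference $\g-\f$ is the gradient of a smooth function. So \eqref{mult} holds with $\lambda=\delta^2\phi\,\mathsf{S}$ and with a pressure $q$ which differs from $\varpi$ by a smooth function. By Proposition \ref{approx}(iv), $q$ jumps across $\Sigma$.

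By Proposition \ref{approx}(iii), the set $\{|\y(t)|=1\}$ is contained in $\overline{Q''}\cap\{x_d=0\}$, a closed null set with connected complement. If $(\lambda',q')$ is another pair as in \eqref{mult}, then the integrable function $q-q'$ is constant off this set. Hence $\nabla q=\nabla q'$ and $\lambda=\lambda'$.

\vskip2mm\noindent
\textbf{Step IV:} \textsl{Proof of (ii).} For large $n$, let $J_n=(t_*+\frac1{n+1},t_*+\frac1n)$. Then $|J_n|\geq\frac1{2n^2}$, and $e^{-n-1}\leq\vartheta\leq e^{-n}$ on $J_n$. Since $\int_0^se^{-4/\tau}\d\tau\leq\frac{s^2}4e^{-4/s}$, estimate \eqref{err} gives
\begin{equation*}
\int_{J_n}\|\nabla\w(t)\|^2\,\d t\leq C|J_n|e^{-4n}.
\end{equation*}
By Chebyshev's inequality, $\|\nabla\w(t)\|\leq C_0\theta(t)^2$ on a subset of $J_n$ of measure at least $|J_n|/2$, where $C_0$ does not depend on $n$. For large $n$ and a.e. such $t$, Lemma \ref{kink} applies with $c_0=\delta^2/\mu$, and $\ell$ is comparable to $e^{-2n}$. Thus, for some $c>0$ independent of $n$,
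\begin{equation*}
\int_{J_n}\|\y(t)\|_{\W^{2,p}}\,\d t\geq\frac c{n^2}e^{n(1-2/p)},\qquad\int_{J_n}\|\y(t)\|_{\C^{1,\nu}}\,\d t\geq\frac c{n^2}e^{n(2\nu-1)}.
\end{equation*}
Both bounds tend to infinity when $p>2$ and $\nu>\frac12$.\qed

\subsection{A localized steady layer}
We next place one layer inside a given cube, as a compactly supported perturbation of a uniform stream.

\begin{proposition}\label{block}
Let $Q$ be a translate of $(-4R,4R)^d$ with $R\leq\frac1{10}$, and let $k\geq1$. There is $\delta_*>0$ such that, for every $\delta\in(0,\delta_*]$ and $\cc=(1-\delta)e_d$, there is $\gamma>0$ with the following property. For every sufficiently small $\ell>0$, there exist $\y\in\D(\A)\cap\K$, a finite measure $\lambda\geq0$ carried by $\{|\y|=1\}$, a function $\widehat q\in\L^1$ and a smooth field $\widehat\g$ such that:
\begin{enumerate}
\item[(i)] $\y-\cc$, $\lambda$, $\widehat q$ and $\widehat\g$ have compact support in $Q$, and $\|\widehat\g\|_{\C^k}\leq2^{-k}$;
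\item[(ii)] $\N(\y)+\nabla\widehat q+\lambda\y=\N(\cc)+\widehat\g$;
\item[(iii)] the inequalities \eqref{layer} hold with $Q$ in place of $S$.
\end{enumerate}
\end{proposition}

\begin{proof}
We may assume that $Q$ is centered at the origin. Apply Proposition \ref{approx} with $\iota=0$, $T=1$, $\eta\equiv1$ and $\vartheta(t)=t$. Choose $\delta_*\leq\delta_0$ with $C_k\delta_*\leq2^{-k-1}$, and fix $\delta\in(0,\delta_*]$. We regard $\u$ and $\g$ as families indexed by $\theta\in(0,\delta^2]$. Below, constants do not depend on $\theta$, and limits are taken as $\theta\to0$.

\vskip2mm\noindent
\textbf{Step I:} \textsl{An exact solution near $\u$.} By Lemma \ref{res}, there are $\z\in\D(\A)\cap\K$ and $\xi\in N_\K(\z)$ such that
\begin{equation}\label{zeq}
\G(\z)+\mu^{-1}\P\w+\xi=\mathcal{P}\g,\qquad\text{where }\w=\z-\u.
\end{equation}
By \eqref{H2}, $\|\z\|_{\H^2}+\|\xi\|\leq C$. We subtract \eqref{ueq} from \eqref{zeq} and test with $\w$. From \eqref{smono}, Lemma \ref{defect} and Proposition \ref{approx}(iii) we obtain
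\begin{equation}\label{serr}
\|\w\|_\V\leq C\theta^2.
\end{equation}
Lemma \ref{kink} now shows that $\z$ satisfies \eqref{layer} for all small $\theta$, with $\ell=L\theta^2$ and $S\subset Q'$. The constants $L$ and $\gamma$ do not depend on $\theta$. By Lemma \ref{cone},
\begin{equation}\label{zeq2}
\N(\z)+\nabla q+\lambda\z=\g-\mu^{-1}\P\w
\end{equation}
for some $q\in\L^1$ and some finite measure $\lambda\geq0$ carried by $\{|\z|=1\}$. By \eqref{serr}, $\P\w\to\boldsymbol0$ in $\C^\infty(\T^d)$.

\vskip2mm\noindent
\textbf{Step II:} \textsl{Smoothness away from the screen.} In the connected open set $\Omega=\T^d\setminus\overline{Q'}$ we have $\u=\cc$ and $\g=\N(\cc)$. The embedding of $\H^2$ into $\C(\T^d)$ is compact, so \eqref{serr} implies that $\z\to\cc$ uniformly in $\Omega$. For small $\theta$ we thus have $\frac14\leq|\z|<1$ in $\Omega$, and $\lambda$ is supported in $\overline{Q'}$. In $\Omega$, equation \eqref{zeq2} becomes the Stokes system $-\mu\Delta\w+\nabla q=\boldsymbol F$, $\nabla\cdot\w=0$, with
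\begin{equation*}
\boldsymbol F=-\nabla\cdot(\z\otimes\z-\cc\otimes\cc)-\alpha\w-\beta(|\z|^{r-1}\z-|\cc|^{r-1}\cc)-\mu^{-1}\P\w,\qquad\z=\cc+\w.
\end{equation*}
We use the interior estimate for the Stokes system (\cite[Section IV.4]{Ga}): for concentric balls $B'\Subset B\Subset\Omega$ and $j\geq0$,
\begin{equation*}
\|\w\|_{\H^{j+2}(B')}+\|\nabla q\|_{\H^j(B')}\leq C\big(\|\boldsymbol F\|_{\H^j(B)}+\|\w\|_{\H^1(B)}\big).
\end{equation*}
If $\w\to\boldsymbol0$ uniformly in $\Omega$ and in $\H^{j+1}_{\mathrm{loc}}(\Omega)$, then $\boldsymbol F\to\boldsymbol0$ in $\H^j_{\mathrm{loc}}(\Omega)$, by the usual estimates for products and compositions. By induction on $j$, both $\w$ and $\nabla q$ tend to zero in $\C^\infty_{\mathrm{loc}}(\Omega)$. After subtracting a constant from $q$, so does $q$.

\vskip2mm\noindent
\textbf{Step III:} \textsl{Cutting off.} Let $\overline{\w}$ be the mean of $\w$ over $\T^d$. In $Q$ define the antisymmetric matrix field
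\begin{equation*}
M_{ij}=\Delta^{-1}(\partial_jw_i-\partial_iw_j)+\frac{\overline w_ix_j-\overline w_jx_i}{d-1},
\end{equation*}
where $\Delta^{-1}$ is taken on the torus. Then $(\nabla\cdot M)_i:=\sum_j\partial_jM_{ij}=w_i$. We have $M\to0$ in $\L^2(Q)$ and $\Delta M_{ij}=\partial_jw_i-\partial_iw_j$, so $M\to0$ in $\C^\infty_{\mathrm{loc}}(Q\cap\Omega)$. Fix $\zeta\in\C_c^\infty(Q)$ equal to $1$ on an open neighborhood $O'$ of $\overline{Q'}$. Put
\begin{equation*}
\y=\u+\nabla\cdot(\zeta M),\qquad\widehat q=\zeta q,\qquad\widehat\g=\N(\y)+\nabla\widehat q+\lambda\y-\N(\cc).
\end{equation*}
The field $\y$ is divergence free because $M$ is antisymmetric. Assertion (ii) and the statement about supports are clear.

In $O'$ we have $\y=\z$ and, by \eqref{zeq2}, $\widehat\g=\g-\N(\cc)-\mu^{-1}\P\w$. In $\Omega$, the fields $\y-\cc$ and $\widehat\g$ are smooth, and they tend to zero with all derivatives on the compact set $\T^d\setminus O'$. Hence, for small $\theta$, we have $\y\in\D(\A)\cap\K$, the field $\widehat\g$ is smooth, and $\|\widehat\g\|_{\C^k}\leq2^{-k}$. Assertion (iii) follows from Step I, since $\y=\z$ in $S$.
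\end{proof}

\subsection{Proof of Theorem \ref{thmS}}\mbox{}

\vskip2mm\noindent
\textbf{Step I:} \textsl{The background flow.} Let $F\subset\R/\mathbb{Z}$ be compact and nowhere dense, with measure greater than $1-\varepsilon$. Put $E=\{x\in\T^d:x_1\in F\}$. Take a sequence $(x^j)$ in $E$ all of whose tails are dense in $E$.

We choose inductively cubes $Q_j\subset B(x^j,1/j)$ as in Proposition \ref{block}, and closed intervals $I_j$ whose interiors contain the projection of $\overline{Q_j}$ on the $x_1$-axis. We require $I_j$ to be disjoint from $F\cup I_1\cup\dots\cup I_{j-1}$. This is possible because $F$ is nowhere dense and the earlier intervals have positive distance from $F$. Every open set which meets $E$ then contains infinitely many $Q_j$.

Let $\chi_j(x_1)\in[0,1]$ be smooth, supported in $I_j$, and equal to $1$ on $Q_j$. Choose $\delta_j>0$ with $\delta_j\leq\delta_*(Q_j,j)$ and $\delta_j\|\chi_j\|_{\C^j}\leq2^{-j}$. The shear flow
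\begin{equation*}
\bY=\Big(1-\sum_{j\geq1}\delta_j\chi_j(x_1)\Big)e_d
\end{equation*}
belongs to $\mathcal V$ and satisfies $\frac12\leq|\bY|\leq1$. It equals $\cc_j=(1-\delta_j)e_d$ in $Q_j$.

\vskip2mm\noindent
\textbf{Step II:} \textsl{Superposition.} Let $\gamma_j$ be the constant of Proposition \ref{block} for $Q_j$, $k=j$ and $\delta_j$. Choose $\ell_j\leq e^{-j}$ so small that the proposition applies and
\begin{equation}\label{choice}
\gamma_j\log(1/\ell_j)\geq1,\qquad\gamma_j^2\,\Theta\Big(\frac{\gamma_j}{4\sqrt{\ell_j}}\Big)\geq8.
\end{equation}
Denote the resulting objects by $\y_j,\lambda_j,\widehat q_j,\widehat\g_j$, and put
\begin{equation*}
\y^n=\bY+\sum_{j\leq n}(\y_j-\cc_j),\qquad\f^n=\mathcal{P}\Big(\N(\bY)+\sum_{j\leq n}\widehat\g_j\Big).
\end{equation*}
The cubes are disjoint and $\N$ is a local operator. Hence $\y^n\in\D(\A)\cap\K$ and
\begin{equation*}
\N(\y^n)+\nabla\sum_{j\leq n}\widehat q_j+\sum_{j\leq n}\lambda_j\y^n=\N(\bY)+\sum_{j\leq n}\widehat\g_j.
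\end{equation*}
By Lemma \ref{cone}, $\y^n$ is a steady solution for $\f^n$.

Since $\|\widehat\g_j\|_{\C^j}\leq2^{-j}$, the forces $\f^n$ converge in $\C^\infty$ to some $\f\in\mathcal V$. The fields $\y^n$ converge pointwise to a field $\y$ which equals $\y_j$ in $Q_j$. By \eqref{H2} they are bounded in $\H^2$. So they converge weakly in $\H^2$, strongly in $\V$, and uniformly. It follows that $\f^n-\G(\y^n)\rightharpoonup\f-\G(\y)$ in $\H$. Passing to the limit in $(\f^n-\G(\y^n),\v-\y^n)\leq0$, for $\v\in\K$, we see that $\y$ is a steady solution for $\f$.

\vskip2mm\noindent
\textbf{Step III:} \textsl{Loss of regularity.} Let $O$ be an open set which meets $E$. We may shrink it to a ball centered at a point of $E$. By \eqref{layer} and \eqref{choice}, each of the infinitely many cubes $Q_j\subset O$ contributes at least $1$ to the integral in (i).

Condition \eqref{choice} also gives $\gamma_j\ell_j^{-\tau}\to\infty$ for every $\tau>0$. By \eqref{layer}, $\y\notin\W^{2,p}(O)$ for $p>2$, and $\y\notin\C^{1,\nu}(O)$ for $\nu>\frac12$. For $s>2$, the space $\H^s(O)$ embeds into $\W^{2,p}(O)$ for some $p>2$. This proves (ii).

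Finally, $\mu\Delta\y-\xi=\mathcal{P}\big((\y\cdot\nabla)\y+\alpha\y+\beta|\y|^{r-1}\y\big)-\f$ belongs to $\L^6(\T^d)$. If $\xi\in\L^p(O)$ for some $p\in(2,6]$, then interior regularity for the Laplacian gives $\y\in\W^{2,p}_{\mathrm{loc}}(O)$. This contradicts (ii) on a smaller ball, and (iii) follows.\qed

\section{Applications}\label{sec6}

\subsection{Large absorption exponents}
Let $\mu,\beta,T>0$ and $\alpha\geq0$, and let $\f\in\C^\infty(\T^d\times[0,T])$ be divergence free. We write $\G_r$ for $\G$ to display the exponent. For $r\geq4$, consider the CBF equations without constraint,
\begin{equation}\label{cbf}
\frac{\d\y_r}{\d t}+\G_r(\y_r)=\f,\qquad\y_r(0)=\boldsymbol0.
\end{equation}
By \cite[Theorem 2.4]{GKM}, applied with the potential $\Phi=\alpha\I$, this problem has a unique solution in $\W^{1,\infty}(0,T;\H)\cap\L^\infty(0,T;\D(\A))$.

\begin{corollary}
For every such $\f$, we have $\sup_{r\geq4}\|\y_r\|_{\L^\infty(0,T;\H^2)}<\infty$. On the other hand, there is such an $\f$, independent of $r$, for which
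\begin{equation*}
\lim_{r\to\infty}\int_0^T\|\y_r(t)\|_{\W^{2,p}}\,\d t=\infty\quad\text{for every }p>2.
\end{equation*}
\end{corollary}

\begin{proof}
\textbf{Step I:} \textsl{Uniform estimates.} We follow \cite[Sections 3 and 4]{GKM}, keeping track of $r$. For $\y,\z\in\D(\A)$ and $\w=\y-\z$, we have the inequalities (see \cite[Sections 1.3 and 2.4]{GKM})
\begin{equation*}
(|\y|^{r-1}\y-|\z|^{r-1}\z,\w)\geq\frac12\int|\z|^{r-1}|\w|^2\,\d x,\qquad(|\y|^{r-1}\y,\A\y)\geq\int|\y|^{r-1}|\nabla\y|^2\,\d x.
\end{equation*}
Put $\varrho=\frac1{2\mu}\max\{1,(\beta\mu)^{-2}\}$. Then $\frac{s^2}{2\mu}\leq\frac\beta2s^{r-1}+\varrho$ for all $s\geq0$ and $r\geq4$. Young's inequality for the convective term therefore gives
\begin{equation*}
(\G_r(\y)-\G_r(\z),\w)\geq-\varrho\|\w\|^2,\qquad(\G_r(\y),\A\y)\geq\frac\mu2\|\A\y\|^2-\varrho\|\nabla\y\|^2.
\end{equation*}
Using the first inequality to compare $\y_r$ with $\boldsymbol0$ and with its time translates, we get
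\begin{equation*}
\Big\|\frac{\d\y_r}{\d t}\Big\|\leq e^{\varrho T}\Big(\|\f(0)\|+\int_0^T\|\partial_t\f\|\,\d t\Big).
\end{equation*}
So $\y_r$ and $\G_r(\y_r)$ are bounded in $\L^\infty(0,T;\H)$. The second inequality then bounds $\y_r$ in $\L^\infty(0,T;\H^2)$. By \eqref{cbf}, the fields $\xi_r=\beta\mathcal{P}(|\y_r|^{r-1}\y_r)$ are bounded in $\L^\infty(0,T;\H)$, and $\beta\|\y_r\|_{\L^{r+1}}^{r+1}=(\xi_r,\y_r)\leq C$.

\vskip2mm\noindent
\textbf{Step II:} \textsl{The limit $r\to\infty$.} Every sequence $r\to\infty$ has a subsequence along which $\y_r\to\y$ in $\C([0,T];\V)$ and $\xi_r\rightharpoonup\xi$ in $\L^2(0,T;\H)$. For each finite $n$ we have $\|\y(t)\|_{\L^n}\leq\liminf\|\y_r(t)\|_{\L^{r+1}}\leq1$, so $\y(t)\in\K$. By convexity, $(\xi_r,\v-\y_r)\leq\beta/(r+1)$ for all $\v\in\K$. Hence $\xi(t)\in N_\K(\y(t))$ for a.e. $t$.

Thus $\y$ is the strong solution of \eqref{model} with $\y_0=\boldsymbol0$ and with $\beta$ replaced by $0$. By uniqueness, the whole family converges. Now take for $\f$ the force given by Theorem \ref{thmE} for this limit problem. The $\W^{2,p}$-norm is lower semicontinuous on $\H$, so Fatou's lemma completes the proof.
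\end{proof}

\subsection{Feedback controllers and their approximation}
The controller which keeps the flow in $\K$ is $\mathbf{U}=-\xi$ (\cite{BS}, \cite[Subsection 5.1]{GKM}). Consider the steady state of Theorem \ref{thmS}. Since $\mathcal{P}$ is bounded on $\L^p$ for $1<p<\infty$, no body force in $\L^p$ with $p>2$ has projection $\mathbf{U}$. In particular, this controller cannot be realized by an actuator of bounded amplitude, although the external force is smooth and constant in time.

The same example limits the accuracy of spectral methods. Suppose that trigonometric polynomials $\y_n$ of degree $n$ satisfied $\|\y-\y_n\|_{\H^1}=O(n^{-1-\tau})$ for some $\tau>0$. Summing over dyadic frequency shells would give $\y\in\H^s$ for all $s<2+\tau$, contrary to Theorem \ref{thmS}(ii). Hence the order $n^{-1}$, which follows from the $\H^2$-regularity, is the best algebraic order of approximation in $\H^1$ valid for all smooth forces.

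\end{document}
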